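# Information theory: the smallest possible fluctuations of tries, and a source whose Dirichlet series is $\zeta(s)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean size of a trie built on $n$ words of a tame source with entropy $h$ equals $n/h$ plus an error term. The wider the pole-free region of the Dirichlet series of the source, the better the known bounds on this error. We determine where such improvements must stop. For every source with finite mean costs, and all constants $h>0$ and $a$, the mean size differs from $n/h+a$ by at least a constant times $n^{3/4}\exp(-2\sqrt{\pi n/h})$ for infinitely many $n$. The same exponential barrier holds for the path length of tries and for the symbol cost of binary search trees. It persists when the main term is corrected by any sublinear function that is analytic in a sector wider than a half-plane.

The bound is attained for $h=1$. We construct a source on a finite alphabet whose nonzero fundamental probabilities are $1,1/2,1/3,\dots$, each occurring once, so that its Dirichlet series is the Riemann zeta function. For $h=\log r$, with $r\ge2$ an integer, an explicit dynamical source reaches the barrier with a corrected main term.

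**Plan of the paper.** Section 1 describes the model and states the lower bound (Theorem 1). Section 2 presents the sources that reach it (Theorems 2 and 3) and discusses earlier work. Section 3 proves the lower bound, Section 4 constructs the zeta source, and Section 5 computes the mean costs of the examples.

## 1. Fluctuations of trees built on general sources

**1.1. Sources.** We use the framework of Roux and Vallée [RV]. A source emits a random infinite word over a finite or countable ordered alphabet. The fundamental probability $p_w$ is the probability that this word has prefix $w$. The Dirichlet series and the entropy are
$$\Lambda(s)=\sum_{w:\,p_w>0}p_w^s,\qquad h(\mathcal S)=\lim_{k\to\infty}\frac{-1}{k}\sum_{|w|=k}p_w\log p_w .$$
A source is *strongly tame with abscissa* $\delta$ if $\Lambda$ is meromorphic and of polynomial growth in $\Re s>1-\delta$, and its only pole there is a simple pole at $1$ with residue $1/h(\mathcal S)$.

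**1.2. The three mean costs.** Draw $n$ independent words. Let $R(n)$ and $C(n)$ be the mean size and mean path length of their trie. Let $B(n)$ be the mean number of symbol comparisons used to build their binary search tree. By [CFV, VCFF] (see [RV, Theorem 1]), each of these costs has the form
$$T(n)=\sum_{k=2}^n(-1)^k\binom nk\varpi_T(k),\tag{1}$$
where
$$\varpi_R(s)=(s-1)\Lambda(s),\qquad \varpi_C(s)=s\Lambda(s),\qquad \varpi_B(s)=\frac{2\Lambda(s)}{s(s-1)}.$$
The costs are finite exactly when $\Lambda(2)<\infty$.

**1.3. Main terms and error terms.** For a tame source of entropy $h$, the principal terms are
$$P_R(n)=\frac nh,\qquad P_C(n)=\frac nh\log n+a_1n,\qquad P_B(n)=\frac nh\log^2n+a_2n\log n+a_3n.$$
Theorem 2 of [RV] bounds the error by $n\exp(-(\log n)^\alpha)$ for a hyperbolic pole-free region, and by $n^{1-\delta}$ for a strip. We ask how small the error can be for the most favourable source. Regular lower order terms should not count as error, so we allow them in the main term.

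**Definition.** A *smooth main term with parameter $h>0$* for the cost $T$ is a function $P=P_T+S$. Here the constants $a_i$ are arbitrary, and $S$ is holomorphic and $o(|z|)$ at infinity in some region
$$|z|>z_0,\qquad |\arg z|<\pi/2+\eta\qquad(\eta>0).$$

For instance, $S$ may be any finite linear combination of terms $z^s\log^kz$ with $\Re s<1$. This covers the contributions of finitely many poles to the left of $\Re s=1$.

**1.4. A lower bound for all sources.** Put
$$\kappa=\kappa(h)=2\sqrt{\pi/h}.$$
The next theorem needs no tameness or stationarity, and does not assume that the entropy exists.

**Theorem 1.** *Consider any source with $\Lambda(2)<\infty$, and any $h>0$.*

*(a) There is $\varepsilon(h)>0$, depending only on $h$, such that for every constant $a$,*
$$\limsup_{n\to\infty}\frac{|R(n)-n/h-a|}{n^{3/4}e^{-\kappa\sqrt n}}\ \ge\ \varepsilon(h).$$

*(b) Let $T\in\{R,C,B\}$ and let $P$ be a smooth main term with parameter $h$. Then the estimate $T(n)-P(n)=O(e^{-\kappa'\sqrt n})$ fails for every $\kappa'>\kappa$.*

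*(c) Suppose that $R(n)-P(n)=O(n^{3/4}e^{-\kappa\sqrt n})$ for a smooth main term with parameter $h$. List the numbers $1/p_w$, for $p_w>0$, with multiplicity as $x_1\le x_2\le\cdots$. Then $x_{m+1}-x_m\to h$.*

## 2. Extremal sources

**2.1. The zeta source.** Part (c) suggests looking for a source with $x_m=m$. The difficulty is that each $p_w$ must be the sum of the probabilities of the one-letter extensions of $w$. So we need a tree of bounded degree on all the positive integers, in which $1/m$ is the sum of the reciprocals of the children of $m$.

**Theorem 2.** *There is a source on a finite alphabet, with entropy $1$, whose nonzero fundamental probabilities are the numbers $1/m$, $m\ge1$, each taken exactly once. Hence $\Lambda(s)=\zeta(s)$, and the source is strongly tame with every abscissa. Its mean costs satisfy*
$$R(n)=n-\tfrac12+O(n^{3/4}e^{-2\sqrt{\pi n}}),\qquad C(n)=n(H_{n-1}+\gamma)+O(n^{3/4}e^{-2\sqrt{\pi n}}),$$
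*and $B(n)=P(n)+O(n^{-3/4}e^{-2\sqrt{\pi n}})$ for a smooth main term $P$ with parameter $1$.*

Here $H_n$ is the harmonic number and $\gamma$ is Euler's constant. Thus, for $h=1$, Theorem 1(a) is sharp up to a constant factor, and the exponent in Theorem 1(b) is sharp for all three costs. The alphabet is large and not explicit, some words have probability zero, and we do not claim that the source is stationary.

**2.2. Extremal dynamical sources.** The exponent is also sharp within the Good Class of [RV], which consists of complete expanding systems with bounded distortion.

**Theorem 3.** *Let $r\ge2$ be an integer. Consider the dynamical source with shift $x\mapsto rx \bmod 1$ and initial distribution $G(x)=\log_r(1+(r-1)x)$. Its entropy is $h=\log r$, and*
$$R(n)=\frac12-\frac1{r-1}+n(n-1)\int_0^1\frac{p(1-p)^{n-2}}{r^p-1}\,dp+O(n^{3/4}e^{-\kappa\sqrt n}).$$
*The explicit part is a smooth main term with parameter $h$.*

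For $r=2$, the words are the binary digits of a mantissa that follows Benford's law.

**2.3. Some history.** Limits to the error term have been studied for particular sources. Flajolet, Roux and Vallée [FRV] treat memoryless sources, whose poles lie on or approach the line $\Re s=1$. For the continued fraction source, Flajolet and Vallée [FVa] relate the fluctuations to the zeros of $\zeta$. In the other direction, Dolgopyat's method [D], as extended in [BV, CV], gives a pole-free strip of unspecified width for many dynamical sources. Dirichlet series of some variable length Markov chains are computed in [CCPP]. We know of no earlier lower bound that holds for all sources, and of no earlier source with $\Lambda=\zeta$.

The closest analytic result is due to Flajolet and Vepstas [FVe]. They found the scale $e^{-2\sqrt{\pi n}}$ in the binomial differences of zeta values. Once the zeta source is known to exist, the upper estimates in Theorem 2 are essentially theirs. Our contribution is that a source realizes this scale and that no source goes below it.

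We borrow several other ideas. The use of the Fejér kernel in Section 3 is classical; it is the one-dimensional case of the Cohn–Elkies packing bound [CE]. For $r=2$, the subdivision behind Theorem 3 is that of de Bruijn and Erdős [BE]. Kesseböhmer and Kombrink [KK] showed that a smooth change of variable can remove the leading lattice oscillation of a self-similar set. Lemma 3 belongs to Graham's theory of unit fractions [G]; we include a short proof.

## 3. Proof of Theorem 1

Write $x_w=1/p_w$. These numbers are unbounded, since there are infinitely many of them and $\Lambda(2)<\infty$. We show that a very small error term forces them to look like a constant density when tested against a Fejér kernel. A single point $x_w$ then already carries too much weight.

**3.1. From costs to moments.** Define
$$M(n)=\sum_w x_w^{-2}(1-1/x_w)^n,\qquad \theta u(z)=z\,(u(z)-u(z-1)).$$
On a sum of the form (1), the operator $\theta$ multiplies $\varpi(k)$ by $k$. Therefore, for $n\ge4$,
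$$Q_T(\theta)T(n)=\sum_{k=2}^n(-1)^k\binom nk k(k-1)\Lambda(k)=n(n-1)M(n-2),\tag{2}$$
where $Q_R=\theta$, $Q_C=\theta-1$ and $Q_B=\frac12\theta^2(\theta-1)^2$. For $T=R$, this holds for all $n\ge2$.

**Lemma 1.** *Let $P$ be a smooth main term with parameter $h$. There is a bounded measurable function $\rho$ on $[1,\infty)$, with limit $1/h$ at infinity, such that*
$$\frac{Q_T(\theta)P(n)}{n(n-1)}=\int_1^\infty x^{-2}(1-1/x)^{n-2}\rho(x)\,dx+O(e^{-n}).$$

*Proof.* By Cauchy's estimates, $\theta$ preserves the property of being holomorphic and $o(|z|)$, if the sector is slightly reduced. Also $\theta z=z$, and $(\theta-1)(z\log^kz)=kz\log^{k-1}z+o(|z|)$ for $k=1,2$. In all three cases we obtain
$$\frac{Q_T(\theta)P(z)}{z(z-1)}=\frac1{h(z-1)}+g(z),$$
where $g$ is holomorphic and $o(1/|z|)$ for $|z|\ge z_1$, $|\arg z|\le\pi/2+\eta_1$, with $\eta_1>0$. The first term corresponds to the constant density $1/h$.

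For $u>0$ put
$$\hat g(u)=\frac1{2\pi i}\int e^{uz}g(z)\,dz,$$
where the integral runs upwards along the boundary of this region. For $u\ge1$ we have $\hat g(u)=O(e^{z_1u})$. For $u\le1$, we may enlarge the radius $z_1$ of the contour to $z_1/u$. This gives
$$|\hat g(u)|\ll\sup_{|z|\ge z_1/u}|zg(z)|,$$
which tends to $0$ with $u$. Fubini's theorem and Cauchy's formula give $g(n)=\int_0^\infty e^{-nu}\hat g(u)\,du$ for $n>z_1$. The range $u>1$ contributes $O(e^{-n})$. In the range $u\le1$, substitute $e^{-u}=1-1/x$. ∎

**3.2. Expansion of the Fejér kernel.** Fix $\omega>0$ and let
$$K(x)=\Big(\frac{\sin(\omega x/2)}{\omega x/2}\Big)^2 .$$
On the real line, $K\ge0$, $K(0)=1$ and $\int K=2\pi/\omega$. For $\xi\ge1$, define $c_n=c_n(\xi)$ by
$$x^2K(x-\xi)=\sum_{n\ge0}c_n(1-1/x)^n\qquad(\Re x>1/2).$$

**Lemma 2.** *With implied constants depending only on $\omega$,*
$$|c_n|\ll\frac{(n+1)^{1/4}e^{\sqrt{2\omega n}}}{n+\xi^2},\qquad |c_{n+1}-c_n|\ll\frac{(n+1)^{-1/4}e^{\sqrt{2\omega n}}}{n+\xi^2}.\tag{3}$$
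*Let $\rho$ be bounded and measurable, and put $e_n=M(n)-\int_1^\infty x^{-2}(1-1/x)^n\rho(x)\,dx$. Then*
$$\sum_wK(x_w-\xi)-\int_1^\infty K(x-\xi)\rho(x)\,dx=\sum_{n\ge0}c_ne_n\tag{4}$$
*whenever the last series converges.*

*Proof.* Cauchy's formula gives
$$c_n=\frac1{2\pi i}\oint K(x-\xi)\Big(\frac x{x-1}\Big)^{n+1}dx .$$
The only pole is $x=1$, so we may integrate over the circle $x=\sigma e^{i\phi}$, $|\phi|\le\pi$, with $\sigma=2+\sqrt{n/\omega}$. On this circle the second factor is $O(e^{\sqrt{\omega n}\cos\phi})$. Since $|K(z)|\ll e^{\omega|\Im z|}(1+|z|)^{-2}$, the integrand is
$$\ll(1+|x-\xi|)^{-2}\exp\big(\sqrt{2\omega n}\,\cos(|\phi|-\pi/4)\big).$$

For $|\phi|\ge\pi/8$ we have $|x-\xi|\gg\sigma+\xi$. For $|\phi|<\pi/8$ we still have $1+|x-\xi|\ge(\sigma+\xi)/(2\sigma)$, and the exponential saving absorbs the lost factor $\sigma^2$. The peaks at $\phi=\pm\pi/4$ have angular width of order $n^{-1/4}$, and $|dx|=\sigma\,d\phi$. This proves the first bound. The integral for $c_{n+1}-c_n$ has the extra factor $1/(x-1)$, which gives the second.

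For (4), let $f(q)=\sum c_nq^n$. This function is continuous and bounded on $[0,1)$, because $x^2K(x-\xi)$ is bounded for real $x$. The measure $\nu=x^{-2}(\sum_w\delta_{x_w}-\rho\,dx)$ has finite total variation. For $0<\lambda<1$,
$$\sum_nc_ne_n\lambda^n=\int f\big(\lambda(1-1/x)\big)\,d\nu(x).$$
Let $\lambda\to1$, using Abel's theorem on the left and dominated convergence on the right. ∎

**3.3. Proof of (b).** Suppose that the estimate holds for some $\kappa'>\kappa$. Take $\rho$ from Lemma 1. Then (2) gives $e_n=O(n^2e^{-\kappa'\sqrt n})$.

Choose $\omega$ with $\kappa<\sqrt{2\omega}<\kappa'$, so that $\omega>2\pi/h$. By (3), the right side of (4) is $O(\xi^{-2})$. Hence
$$\sum_wK(x_w-\xi)\longrightarrow\frac{2\pi}{\omega h}<1\qquad(\xi\to\infty).$$
But this sum is at least $1$ whenever $\xi$ is one of the $x_w$, a contradiction. ∎

**3.4. Proof of (a).** Take $\omega=2\pi/h$ and $\rho=1/h$, so that $\sqrt{2\omega}=\kappa$. Let $E(n)=R(n)-n/h-a$, and assume that the upper limit $L$ in (a) is finite. By (2),
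$$e_n=\frac{E(n+2)-E(n+1)}{n+1}.\tag{5}$$
We sum by parts. The boundary term at infinity vanishes by (3), so
$$\sum_{n\ge0}c_ne_n=-c_0E(1)+\sum_{n\ge1}E(n+1)\Big(\frac{c_{n-1}}n-\frac{c_n}{n+1}\Big).$$
The last bracket is $\ll n^{-5/4}e^{\kappa\sqrt n}/(n+\xi^2)$. Each fixed term is $O(\xi^{-2})$, and $\sum_{n\ge1}n^{-1/2}(n+\xi^2)^{-1}\le\pi/\xi$. Consequently
$$\limsup_{\xi\to\infty}\ \xi\,\Big|\sum_nc_ne_n\Big|\le C_hL,\tag{6}$$
where $C_h$ depends only on $h$.

Now let $\xi$ be one of the $x_w$. Since $\int K=h$, the left side of (4) is at least
$$1-\frac1h\int_1^\infty K(x-\xi)\,dx=\frac1h\int_{\xi-1}^\infty K(x)\,dx\ \sim\ \frac h{2\pi^2\xi}.$$
Thus $L\ge h/(2\pi^2C_h)$. ∎

**3.5. Proof of (c).** Keep $\omega=2\pi/h$, take $\rho$ from Lemma 1, and put $E=R-P$. For large $n$, (5) holds up to $O(e^{-n})$. The proof of (6) therefore gives
$$\sum_mK(x_m-\xi)\to1\qquad(\xi\to\infty).$$

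First take $\xi=x_l$. We get $\sum_{m\ne l}K(x_m-x_l)\to0$. The zeros of $K$ are the nonzero multiples of $h$. So the gaps eventually exceed $h/2$, and for fixed $X$, all points within distance $X$ of $x_l$ lie within $o(1)$ of $x_l+h\mathbb Z$.

Next take $\xi=x_l+h$, with $X$ large. The points farther than $X$ from $x_l$ contribute $O(1/X)+o(1)$. The others contribute $o(1)$, unless one of them is $x_l+h+o(1)$. Such a point must therefore exist, and it is $x_{l+1}$. ∎

## 4. Construction of the zeta source

The rule $m\to 2m,\,2m+1$ uses every integer once, but at each node it loses the mass $1/(2m(2m+1))$. We give the lost mass to extra children, *reserved* far ahead. To make room for them, some nodes take three children near $3m$ instead of two near $2m$. A queue distributes the unreserved integers. The degree stays bounded if the waiting time in this queue is bounded, and for that the reserved integers must not form large clusters.

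**4.1. Two arithmetical lemmas.**

**Lemma 3.** *For every $N\ge1$, there is a finite set of squarefree integers greater than $1$ and coprime to $N$ whose reciprocals sum to $1$.*

*Proof.* Call $(Q,\alpha,\beta)$ *full* if $Q$ is squarefree and coprime to $N$, and every integer in $[\alpha,\beta]$ is a sum of distinct proper divisors of $Q$. Suppose this holds, and let $p\nmid NQ$ be a prime with $p\le\beta-\alpha$. Then $(Qp,(p+1)\alpha,(p+1)\beta)$ is full, because every integer in the new interval is $t+pt'$ with $t,t'\in[\alpha,\beta]$.

By Vinogradov's theorem, a large odd $t$ has $\gg t^2/\log^3t$ representations as a sum of three primes. Only $O(t)$ of them repeat a prime or use a prime from a fixed finite set. For even $t$, first subtract a fixed odd prime not dividing $N$. So there is an integer $\alpha\ge1$ such that every integer $t\ge\alpha$ is a sum of distinct primes not dividing $N$.

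Let $X$ be large and even, and let $Q$ be the product of the primes $p\le X$ not dividing $N$. By the prime number theorem, $Q$ has a composite proper divisor in $[X/2,3X/4]$. Hence $(Q,\alpha,3X/2)$ is full.

Now adjoin the primes beyond $X$ in order. The condition $p\le\beta-\alpha$ holds at the first step by the prime number theorem, and afterwards by Bertrand's postulate. The interval $[\alpha/Q,\beta/Q]$ starts to the left of $1$, and its endpoints have ratio at least $2$. Each step multiplies it by $1+1/p<2$, and the product of these factors diverges. At some stage it contains $1$. Then $Q$ is a sum of distinct proper divisors of $Q$, and we divide by $Q$. ∎

Using Lemma 3 repeatedly, fix such sets $A_1,\dots,A_{500}$, with elements of different sets coprime. Let $A$ be their union, and put
$$Y=\{u(u+j):u\ge1,\ 1\le j\le30\}.$$
Let $t(y)$ be the integer nearest to $2\sqrt y$. For large $y=u(u+j)\in Y$,
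$$t(y)=2u+j,\qquad 2\sqrt y=t(y)+O(1/t(y)).$$
Call $v$ and $v'$ *close* if $|v-v'|\le\max(v,v')^{1/5}$.

**Lemma 4.** *There is $y_0$ such that the following hold for every $y\in Y$ with $y\ge y_0$.*

*(i) If $a\in A$, $y'\in Y$ and $ay$ is close to $ay'$, then $t(y')=t(y)$.*

*(ii) Consider the pairs $a\ne a'$ in $A$ for which $ay$ is close to an element of $a'Y$. The products $aa'$ all have the same squarefree part.*

*Proof.* Write $t=t(y)$. If $ay$ and $a'y'$ are close, then $|\sqrt{ay}-\sqrt{a'y'}|\ll y^{-3/10}$. Hence
$$\big|t\sqrt{a/a'}-t(y')\big|\ll t^{-3/5}.$$
This proves (i).

For (ii) we use Schmidt's theorem [S]. It states that if $1,\alpha_1,\alpha_2$ are real algebraic numbers, linearly independent over $\mathbb Q$, and $\epsilon>0$, then only finitely many integers $t\ge1$ satisfy
$$\|t\alpha_1\|\,\|t\alpha_2\|<t^{-1-\epsilon}.$$
Here $\|\cdot\|$ is the distance to the nearest integer.

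For $a\ne a'$, the squarefree part of $aa'$ exceeds $1$. Two pairs with different squarefree parts therefore give two numbers $\sqrt{a/a'}$ to which the theorem applies. For these numbers, the product above is $O(t^{-6/5})$. Since $A$ is finite, this happens only for bounded $t$. ∎

**4.2. Initial reservations.** Fix an integer $m_0\ge\max(y_0,10^{15})$, and a common multiple $q\ge30m_0$ of the elements of $A$. Put
$$r_m=\frac1{2m(2m+1)},\qquad\text{so that}\qquad\sum_{m\ge1}r_m=1-\log2 .$$

For $m=1,\dots,m_0$ in turn, proceed as follows.

- Choose $L_m\ge10$ so that $qL_m$ exceeds $\max A$ times every integer reserved so far.
- Reserve the integers $qk+1$, $L_m\le k<L_m'$, where $L'_m$ is maximal subject to their reciprocals having sum at most $r_m$. Call them *arithmetic*.
- Expand the remaining part of $r_m$, if any, into distinct unit fractions by the greedy algorithm, which terminates. Reserve the denominators, and call them *lacunary*.

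All these integers become children of $m$. The greedy denominators satisfy $v_1>qL'_m+1$ and $v_{i+1}>v_i(v_i-1)$. So any two lacunary integers differ by a factor greater than $\max A$.

Later reservations will be called *regular*. Give each reserved integer $v$ the *window* $[v,v+\ell_v)$, where $\ell_v=q$ if $v$ is arithmetic and $\ell_v=v^{1/5}$ otherwise. Define
$$d=\sum_v{}'\ \frac1{\ell_v}\mathbf 1_{[v,v+\ell_v)},\qquad \varphi(z)=\sum_{k\ge0}d\big(2z(2/3)^k\big),\qquad \tilde F(z)=\int_0^z\varphi .$$
The dashed sum omits the ten smallest reserved integers. Since $\varphi(z/2)-\varphi(z/3)=d(z)$, we have
$$2\tilde F(z/2)-3\tilde F(z/3)=\int_0^zd.\tag{7}$$
Note that $\tilde F(m)$ depends only on the reserved integers up to $2m$.

**4.3. The process.** Fix numbers $U_0,U_1,\ldots\in[0,1)$; they matter only for the entropy. Put
$$F^*(m)=\lfloor\tilde F(m)+U_j\rfloor\qquad(2^j\le m<2^{j+1}).$$
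Each $m$ will receive a type $b(m)\in\{2,3\}$. Let $F(z)$ count the integers $m\le z$ of type $3$. At each time $x=2,3,\dots$, perform the following steps.

1. If $x=2m$, set $b(m)=3$ when $F(m-1)<F^*(m)$, and $b(m)=2$ otherwise.
2. Every $m$ with $b(m)\,m=x$ places $b(m)$ requests at the end of a queue.
3. If $x$ is not reserved, serve the oldest request. Say that $m$ placed it, at time $u=b(m)\,m$. Make $x$ a child of $m$.
4. If a request was served and $m>m_0$, put $y=ux$ and repeat the following $x-u$ times. Choose the least index $i$ that has not yet been used with the same value of $t(y)$, and for which $yA_i$ contains no reserved integer. Reserve the elements of $yA_i$ and make them children of $m$.

Integers reserved at time $x$ are at least $4x$. So every quantity used at time $x$ already has its final value.

**Lemma 5.** *All steps can be carried out, and $x-u\le30$ in every step 3. Moreover $0\le\varphi\le0.9$, and $\varphi(z)\ge1/q$ for large $z$.*

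*Proof.* Assume the first sentence for all times before $x$. Every regular integer reserved so far then comes with a representation $ay$, where $a\in A$, $y\in Y$ and $y\ge y_0$. All reserved integers exceed $2m_0+1$.

*Overlap of windows.* Two non-arithmetic integers whose windows meet are close. Two lacunary integers are never close.

Suppose that two distinct regular integers are close and have the same multiplier $a$. By Lemma 4(i), they come from two reservations with the same index and the same value of $t$, which step 4 forbids. Three pairwise close regular integers would thus have distinct multipliers $a,a',a''$. Then $aa'$ and $aa''$ have different squarefree parts, contradicting Lemma 4(ii).

So a point lies in at most three non-arithmetic windows. The arithmetic windows are disjoint, so it lies in at most four windows in all.

*Bounds on $\varphi$.* The arithmetic windows belonging to $m$ tile an interval of logarithmic length at most $qr_m$, because $\log(1+q/v)\le q/v$. A geometric progression of ratio $3/2$ meets this interval at most $1+qr_m/\log(3/2)$ times. The other windows contribute at most $3(z/2)^{-1/5}$ to $d(z)$, and nothing for $z<2m_0$. Hence
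$$\varphi\le\frac{m_0}q+\frac{1-\log2}{\log(3/2)}+\frac{3m_0^{-1/5}}{1-(2/3)^{1/5}}<0.04+0.76+0.04<0.9 .$$

Since $3/q<r_1$, the windows of $qk+1$ for $2L_1\le k\le3L_1$ all occur in $d$. They cover an interval whose endpoints have ratio greater than $3/2$. This gives $\varphi(z)\ge1/q$ for large $z$.

*Rounding.* We have $0\le\tilde F(m)-\tilde F(m-1)\le1$. By induction on $m$, step 1 then gives
$$\lfloor\tilde F(m)\rfloor\le F(m)\le\lfloor\tilde F(m)\rfloor+1.\tag{8}$$
So $|F-\tilde F|\le2$ on $[0,x/2]$.

*The queue.* Let $D(z)$ count the reserved integers up to $z$. For an integer $z\le x$, the number of requests placed by time $z$, minus the number of unreserved integers in $[2,z]$, is
$$W(z)=\big(2\lfloor z/2\rfloor-z+1\big)+D(z)-2F(z/2)+3F(z/3).$$
The first bracket is $0$ or $1$.

If $D(z)\le10$, then $d=0$ on $[0,z]$. In that case $F(z/2)=0$ and $0\le W(z)\le11$. Otherwise the overlap bound gives $10\le D(z)-\int_0^zd\le14$. By (7), $2F(z/2)-3F(z/3)$ differs from $\int_0^zd$ by at most $10$. In both cases,
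$$0\le W(z)\le25 .$$

The inequality $W(x)\ge0$ shows that a request is available in step 3. The interval $(u,u+30]$ contains at most four reserved integers, since all their windows contain $u+30$. If $x>u+30$, at least 26 requests were served during that interval. But at most 25 were waiting at the end of time $u$, including the present one, a contradiction. So $x-u\le30$.

*The choice of an index.* Suppose that $x>u$ and $m>m_0$. Then $y\in Y$, $y\ge y_0$ and $t(y)=u+x$. Reservations with this value $t$ take place at times in $(t/2,t/2+15]$, at most 30 at each time. So fewer than 450 indices have been used with it.

It remains to count the unused indices $i$ for which $yA_i$ contains a reserved integer.

- The set $yA$ contains no arithmetic integer, since these are coprime to $q$.
- It contains at most one lacunary integer, which excludes at most one index.
- Suppose that $ay$, with $a\in A_i$, is an earlier regular integer $a'y'$. Then $a\ne a'$, since $i$ is unused. The squarefree part of $aa'$ shares a prime with an element of $A_i$. By Lemma 4(ii), this squarefree part is the same for all such collisions, and its primes come from at most two of the sets. So at most two more indices are excluded.

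Fewer than 453 of the 500 indices are excluded, which completes the induction. ∎

**4.4. The source.** Every integer $x\ge2$ gets exactly one parent, and this parent is at most $x/2$. We obtain a tree rooted at $1$.

A node $m\le m_0$ has type $2$ and receives $2m$ and $2m+1$ from the queue. Together with its initial reservations, its children have reciprocal sum $1/m$. For $m>m_0$, each of the $b(m)$ requests produces children with reciprocal sum
$$\frac1x+\frac{x-u}{ux}=\frac1u=\frac1{b(m)\,m}.$$
The total is again $1/m$. Such a node has at most $3+90\max_i|A_i|$ children. So all degrees are bounded by some integer $r$.

Label the children of each node by distinct letters from an alphabet of size $r$. Put $p_w=1/m$ if $w$ leads from the root to $m$, and $p_w=0$ if it leads to no node. These probabilities are consistent, and $p_w\le2^{-|w|}$. They define a source with $\Lambda=\zeta$.

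**4.5. The entropy.** Tameness also requires the residue $1$ to be the inverse of the entropy. This is the purpose of the $U_j$.

**Lemma 6.** *If the $U_j$ are independent and uniform on $[0,1)$, then almost surely the source has entropy $1$.*

*Proof.* Given the tree, let $1=\mu_0<\mu_1<\cdots$ be the nodes visited by a random word. This path visits $m$ with probability $1/m$, and it visits each dyadic block $[2^j,2^{j+1})$ at most once.

The reserved children of $m$ have reciprocal sum $O(m^{-2})$. By the Borel–Cantelli lemma, the path almost surely meets finitely many reserved integers. So eventually $\mu_{k+1}=b(\mu_k)\mu_k+O(1)$, and
$$\log\mu_k=k\log2+\tau_k\log(3/2)+c+o(1).\tag{9}$$
Here $\tau_k=\#\{i<k:b(\mu_i)=3\}$, and $c$ depends on the path.

*Types along the path.* For $2^j\le m<2^{j+1}$, put
$$\varphi_m=\tilde F(m)-\tilde F(m-1),\qquad \epsilon_m=\lfloor\tilde F(m)+U_j\rfloor-\lfloor\tilde F(m-1)+U_j\rfloor\in\{0,1\}.$$
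By (8), $F-F^*$ takes values in $\{-1,0,1\}$. Within a block, the value $-1$ persists until the next $m$ with $\epsilon_m=0$, and then becomes $0$. The value $1$ persists until the next $m$ with $\epsilon_m=1$, and then becomes $0$. The value $0$ persists to the end of the block, with $b(m)=2+\epsilon_m$.

By Lemma 5, both values of $\epsilon_m$ occur among any $q$ consecutive integers of a large block. So $b(m)=2+\epsilon_m$ with $O(1)$ exceptions per block. The path almost surely meets finitely many of these exceptions.

Let $\mathcal G_j$ be generated by $U_0,\dots,U_{j-1}$ and the part of the path below $2^{j+1}$. The tree on $[1,2^{j+1})$, and the function $\tilde F$ on $[0,2^{j+1}]$, are fixed before time $2^{j+1}$. They therefore depend only on $U_0,\dots,U_{j-1}$. The conditional law of the path below $2^{j+1}$ depends only on that part of the tree. Hence $U_j$ is independent of $\mathcal G_j$.

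Put $Z_j=\epsilon_m-\varphi_m$ if the path visits a node $m$ of block $j$, and $Z_j=0$ otherwise. Then $Z_j$ is bounded and $\mathcal G_{j+1}$-measurable, and $\mathbb E[Z_j\mid\mathcal G_j]=0$. The strong law for martingales, with the bound $\log\mu_k=O(k)$ from (9), gives almost surely
$$\tau_k=\sum_{i<k}\varphi_{\mu_i}+o(k).$$

*Equidistribution.* The function $d$ is locally a step function, vanishes near $0$, and is $O(z^{-1/5})$ at infinity. So
$$\Phi(s)=\sum_{k\in\mathbb Z}d\big(2e^s(2/3)^k\big)$$
has period $\log(3/2)$ and is a uniform limit of step functions on a period. Moreover $\varphi(z)=\Phi(\log z)+o(1)$.

By (9), $\log\mu_i\equiv i\log2+c+o(1)$ modulo $\log(3/2)$, and $\log2/\log(3/2)$ is irrational. We squeeze $\Phi$ between continuous functions and apply Weyl's theorem. This gives $\tau_k/k\to\bar\Phi$, the mean of $\Phi$. So, for almost every tree, almost every path satisfies
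$$\frac{\log\mu_k}k\longrightarrow h^*:=\log2+\bar\Phi\log(3/2),$$
where $h^*$ does not depend on the path.

*Value of the limit.* Fix such a tree. The ratio $\#\{k:\mu_k\le X\}/\log X$ is uniformly bounded for $X\ge2$, and tends almost surely to $1/h^*$. Its mean is $H_{\lfloor X\rfloor}/\log X$, which tends to $1$. So $h^*=1$.

Finally, there are at most $r^k$ nodes of depth $k$, which gives $\Pr[\log\mu_k>k\log r+s]\le e^{-s}$. Thus $(\log\mu_k)/k$ is uniformly integrable, and the entropy $\lim\mathbb E[\log\mu_k]/k$ equals $1$. ∎

## 5. Mean costs of the extremal sources

**5.1. A summation lemma.** By (1), $R(n)=\sum_wf_n(p_w)$, where
$$f_n(p)=1-(1+(n-1)p)(1-p)^{n-1},\qquad f_n'(p)=n(n-1)p(1-p)^{n-2}.$$

**Lemma 7.** *Suppose that the nonzero fundamental probabilities, with multiplicity, are $g(1),g(2),\dots$. Assume that $g:[1,\infty)\to(0,1]$ is a decreasing bijection, holomorphic at infinity, with $g(x)=1/(hx)+O(x^{-2})$. Then*
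$$R(n)=-\frac12+n(n-1)\int_0^1p\,g^{-1}(p)(1-p)^{n-2}dp+O(n^{3/4}e^{-\kappa\sqrt n}).$$

*Proof.* After integration by parts, the claim is that $\sum_{m\ge1}f_n(g(m))-\int_1^\infty f_n(g(x))\,dx$ equals $1/2$, up to the stated error.

Fix a large half-integer $X$. On $[1,X]$, the function $f_n\circ g$ is exponentially close to $1$. So this range contributes $1/2$, with an exponentially small error. By the residue theorem, the remaining range contributes
$$2\,\Re\int_\Gamma\frac{f_n(g(x))}{e^{-2\pi ix}-1}\,dx,\qquad \Gamma=\{X+te^{i\pi/4}:t\ge0\}.$$
With the numerator replaced by $1$, the integral is purely imaginary, as one sees by rotating $\Gamma$ to the vertical. So we may replace $f_n$ by $f_n-1$.

On $\Gamma$ we have $\Re(1/x)\ge1/(\sqrt2|x|)$. For $X$ large and a suitable constant $X'>X$, it follows that
$$\log|1-g(x)|\le-\frac1{\sqrt2h|x|}+O(|x|^{-2})\le-\frac1{\sqrt2hs},\qquad s=t+X'.$$
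The contribution is therefore
$$\ll\int_{X'}^\infty\Big(1+\frac ns\Big)\exp\Big(-\frac n{\sqrt2hs}-\sqrt2\pi s\Big)\,ds.$$
The exponent reaches its maximum $-\kappa\sqrt n$ at $s=\sqrt{n/(2\pi h)}$, in a peak of width of order $n^{1/4}$. Laplace's method gives $O(n^{3/4}e^{-\kappa\sqrt n})$. ∎

**5.2. End of the proof of Theorem 2.** Section 4 provides the source and its entropy. Since $\zeta$ has polynomial growth in every right half-plane, the source is strongly tame with every abscissa. Lemma 7 with $g(x)=1/x$ gives the estimate for $R$.

For the other costs, let $\delta(n)=\sum_{k=2}^n(-1)^k\binom nk\zeta(k)$. Theorem 1 of [FVe] gives
$$\delta(n)=n(H_{n-1}+\gamma-1)+\tfrac12+O(n^{1/4}e^{-2\sqrt{\pi n}}).$$
Since $C=R+\delta$, the estimate for $C$ follows.

Put $V=(\theta-1)B$. Then $\theta V=2\delta$, so
$$V(n)-V(n-1)=\frac{2\delta(n)}n,\qquad \frac{B(n)}n-\frac{B(n-1)}{n-1}=\frac{V(n)}{n(n-1)}.$$
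Let $J_n=\sum_{j\le n}H_j/j=\frac12\big(H_n^2+\sum_{j\le n}j^{-2}\big)$. Two summations give, for certain constants $\beta_i$,
$$V(n)=(2n+1)H_n+(2\gamma-4)n+\beta_1+O(n^{-1/4}e^{-2\sqrt{\pi n}}),$$
$$B(n)=n\big(3J_{n-1}-J_n+(2\gamma-4)H_{n-1}+\beta_2\big)+\beta_3+O(n^{-3/4}e^{-2\sqrt{\pi n}}).$$
The harmonic sums extend to the slit plane through $\Gamma'/\Gamma$ and its derivative. Stirling's formula then shows that the main terms of $C$ and $B$ are smooth, with parameter $1$. ∎

**5.3. Proof of Theorem 3.** The density $G'$ is bounded above and below by positive constants. So $p_w\asymp r^{-|w|}$, and the entropy is $\log r$.

A word of length $k$ corresponds to an interval $[jr^{-k},(j+1)r^{-k}]$ with $0\le j<r^k$. Give it the number $m=1+(r^k-1)/(r-1)+j$. This is a bijection from words to positive integers, and
$$p_w=\log_r\frac{r^k+(r-1)(j+1)}{r^k+(r-1)j}=g(m),\qquad g(x)=\log_r\Big(1+\frac1{x-1+1/(r-1)}\Big).$$
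Here $g^{-1}(p)=1/(r^p-1)+1-1/(r-1)$, so Lemma 7 gives the stated formula.

It remains to check that the main term is smooth. With $p=1-e^{-u}$ and $z$ in place of $n$, the integral in Theorem 3 becomes
$$\int_0^\infty e^{-(z-1)u}\psi(u)\,du,\qquad \psi(u)=\frac p{r^p-1}.$$
In the disc $|1-p|\le1$, the denominator vanishes only at $p=0$. So $\psi$ is bounded and holomorphic for $\Re u>0$, and tends to $1/\log r$ at $0$. Rotating the ray of integration by $\pm\pi/4$ continues the integral to large $z$ with $|\arg z|<2\pi/3$. There it equals $(1+o(1))/(z\log r)$, as required. ∎
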